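# Cluster Splitting in the Orthogonal NMF Model and a Sharp Threshold for the Non-Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth non-convex penalty (SNCP) method of Wang, Chang, Cui and Pang clusters data by orthogonal non-negative matrix factorization (ONMF). It combines an orthogonality penalty of weight $\rho$ with two ridge terms of weights $\mu_w$ and $\mu_h$, and it takes the number of clusters $K$ as given. In this paper, we ask what its local solutions do when $K$ is too large. The answer changes at $\rho=\mu_h$. For $\rho>\mu_h$, even a set of identical samples is cut into pieces by exponentially many strict local minimizers. For $0<\rho<\mu_h$, no second-order stationary point has two non-negligible components inside one tight cluster, whatever $K$ and the remaining data are. A cluster that shares no features with the remaining data is used by at most one component when $0<\rho<\mu_h-4\tau^2/\mu_w$, where $\tau$ is its second singular value. This threshold is sharp, and the result is stable when features are shared. As a consequence, for block diagonal data with blocks of distinct strengths, the true clustering is the only local minimizer for every $K$ at least the true number. For nearly block diagonal data, it is the only second-order stationary point that fits at least half of each cluster.

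## I. Introduction

Most clustering models need the number of clusters as an input, and this number is rarely known. A common remedy is to supply an upper bound. For the K-means, the surplus centroids then divide true clusters into fragments, which have to be merged afterwards.

The ONMF model [2], [3] replaces the binary assignment matrix of the K-means by a non-negative matrix with orthogonal rows. Wang, Chang, Cui and Pang [1] handle the orthogonality by a non-convex penalty whose weight $\rho$ is gradually increased, and they add two ridge terms to keep the factors bounded. Their theory shows that local minimizers are feasible once $\rho$ is large. It does not say which clusterings they represent.

We ask whether this method must also divide true clusters when $K$ is too large. It turns out that the ridge terms and the penalty together remove surplus components, provided that $\rho$ is *small*.

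### A. Related Works

Clustering objectives have bad local optima even on well-separated data [4]. For separated mixtures, Qian, Zhang and Chen [5] showed that local minima of the population K-means objective consist, apart from almost empty cells, of two configurations. Either one or more centroids fit one cluster ("many-fit-one"), or one centroid fits several clusters. Over-parameterized algorithms remove surplus centroids by a separate pruning step [6].

For NMF, R. Y. Zhang [7] proved that there is no spurious local minimum when the data have rank one. He also showed that this fails for block diagonal data with two blocks, however many components are used [7, Theorem 4]. His spurious minimizers are of the many-fit-one type. The exact penalty results in [1], [8] relate penalized and constrained solutions for large penalty weights, and do not exclude such minimizers.

Several methods select the order of an NMF through an additional prior or regularizer [9]–[11]. The closest guarantee is due to He and Gu [11]. They use a column $\ell_{2,0}$ penalty and recover the non-negative rank at critical points whose objective value is below a bound derived from the ground truth. Their penalty retains every local minimizer of the ridge-regularized NMF [11, Proposition 5]. In Bayesian mixtures, a threshold on the prior decides whether surplus components are emptied or duplicated [12]. That result concerns the posterior rather than local optima.

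### B. Contributions

We show that many-fit-one local minimizers of the SNCP problem exist for $\rho=0$ and for $\rho>\mu_h$, and that tight clusters have none in between. Firstly, Theorem 1 proves this for arbitrary non-negative data, with no separation between clusters. Secondly, Theorem 2 gives the sharp threshold for an isolated cluster, with an explicit bound when the isolation is imperfect. Thirdly, Theorems 3 and 4 recover both the clusters and their number. In particular, the penalty removes the spurious minimizers of the type found in [7]. None of the constants in these theorems depends on $K$ or on the size of the data matrix.

The proofs combine two classical ideas. One is the grouping effect of a strictly convex penalty [13]. The other is the shifting of mass between two coordinates, as in Motzkin and Straus [14].

**Synopsis:** Section II describes the penalized problem and its feasible stationary points. Section III presents the two theorems against splitting, and Section IV applies them to recovery. Section V gives examples that delimit the results, and Section VI concludes. The proofs are in the appendices.

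**Notation:** The columns of $X$, $W$ and $H$ are $x_j$, $w_k$ and $h_j$. The rows of $H$, written as column vectors, are $\tilde h_k$, and its entries are $h_{kj}$. For a set $C$ of samples, $X_C$ and $H_C$ collect the corresponding columns. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. Inequalities and $[\,\cdot\,]^+=\max\{\cdot,0\}$ act entrywise. Leading singular vectors of a non-negative matrix are taken to be non-negative unit vectors, as the Perron–Frobenius theorem allows.

## II. Penalized ONMF Model

### A. The SNCP Problem

Let $X\in\mathbb R^{M\times N}$ be non-negative, and let $\mu_w,\mu_h>0$. The SNCP problem [1, Section III-A] is

$$\min_{W,H\ge0}\ \|X-WH\|^2+\frac{\mu_w}{2}\|W\|^2+\frac{\mu_h}{2}\|H\|^2+\frac\rho2\sum_{j=1}^N\Big((\mathbf 1^\top h_j)^2-\|h_j\|^2\Big),\tag{1}$$

where $W\in\mathbb R^{M\times K}$ and $H\in\mathbb R^{K\times N}$. We call the pair $(w_k,\tilde h_k)$ a *component*. A point is *hard* if every column of $H$ has at most one non-zero entry. The clustering model of [1] is problem (1) restricted to hard points. At $\rho=\mu_h$, problem (1) is the sparse NMF of Kim and Park [15].

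Define

$$\lambda=\tfrac12\sqrt{\mu_w\mu_h},\qquad \theta=\rho/\mu_h .$$

Substituting $(\mu_h/\mu_w)^{1/4}W$ for $W$ and $(\mu_w/\mu_h)^{1/4}H$ for $H$ turns the objective into $2f$, where

$$f(W,H)=\frac12\|X-WH\|^2+\frac\lambda2\big(\|W\|^2+\|H\|^2\big)+\theta\lambda\sum_{k<l}\langle\tilde h_k,\tilde h_l\rangle.\tag{2}$$

We work with $f$ from now on. With $\Gamma=\lambda\big((1-\theta)I+\theta\mathbf 1\mathbf 1^\top\big)$, its gradients are

$$\nabla_Wf=W(\lambda I+HH^\top)-XH^\top,\qquad \nabla_Hf=(\Gamma+W^\top W)H-W^\top X.\tag{3}$$

> **Observation:** For $K\ge2$, the matrix $\Gamma$ is both positive definite and entrywise positive exactly when $0<\theta<1$.

Positive definiteness gives similar samples similar columns of $H$, so two components inside one cluster must be near copies of each other. Entrywise positivity makes such copies unstable.

**Definition 1** (Second-order stationary point). A point $(W,H)\ge0$ is *stationary* if $\nabla f\ge0$ and $\nabla f$ vanishes at every positive entry. It is *second-order stationary* if, in addition, the Hessian of $f$ restricted to the positive entries is positive semidefinite.

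Every local minimizer is second-order stationary.

### B. Hard Stationary Points

**Definition 2** (Partition point). Let $C_1,\dots,C_m$ partition the samples, with $m\le K$, and let $(s_k,\hat u_k,\hat v_k)$ be a leading singular triple of $X_{C_k}$. The associated *partition point* has

$$w_k=\sqrt{[s_k-\lambda]^+}\,\hat u_k,\qquad \tilde h_k=\sqrt{[s_k-\lambda]^+}\,\hat v_k,\qquad k\le m,$$

where $\hat v_k$ is padded with zeros. Its other components are zero. The partition is *regular* if each $s_k$ is a simple singular value, $s_k>\lambda$, and $\hat v_k>0$ on $C_k$.

For any $(w,h)$ and $t=\|w\|\|h\|$, we have

$$\tfrac12\|X_{C_k}-wh^\top\|^2+\tfrac\lambda2(\|w\|^2+\|h\|^2)\ge\tfrac12\|X_{C_k}\|^2-(s_k-\lambda)t+\tfrac12t^2 .$$

Hence the partition point minimizes $f$ among points with $\tilde h_k$ supported in $C_k$ for $k\le m$ and $\tilde h_k=0$ for $k>m$. It is the unique such minimizer if the partition is regular. Its value is

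$$\tfrac12\|X\|^2-\tfrac12\sum_{k\le m}\big([s_k-\lambda]^+\big)^2.\tag{4}$$

**Proposition 1.** *Let $\theta>0$.*

*(a) At a hard stationary point, $\langle w_k,w_l\rangle\le\theta\min\{\|w_k\|^2,\|w_l\|^2\}$ for all $k\ne l$.*

*(b) The point of a regular partition is a strict local minimizer if*

$$\langle w_l,\,x_j-h_{kj}w_k\rangle<\theta\lambda h_{kj}\qquad\text{for all }k\le m,\ j\in C_k,\ l\ne k.\tag{5}$$

The proof is given in Appendix B. By part (b), *every* regular partition is a strict local minimizer when $\rho$ is large. By part (a), the ratio $\rho/\mu_h$ bounds the cosine between any two centroids of a hard solution.

If each $X_{C_k}$ has rank one, then $x_j-h_{kj}w_k=\lambda(\hat v_k)_j\hat u_k$, and (5) becomes

$$\langle\hat u_k,\hat u_l\rangle\sqrt{\frac{s_l-\lambda}{s_k-\lambda}}<\theta\qquad\text{for all distinct }k,l\le m.\tag{6}$$

This is the strict form of part (a).

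## III. Conditions That Prevent Splitting

### A. Tight Clusters in Arbitrary Data

The first result assumes nothing about the samples outside the cluster.

**Theorem 1.** *Let $0<\theta<1$, and let $C$ be any set of samples. Let $e$ be the Frobenius distance from $X_C$ to the matrices of rank at most one, and let $v$ be a leading right singular vector of $X_C$. The following hold for every $K$.*

*(a) Every stationary point satisfies*

$$\|H_C(I-vv^\top)\|^2\le\frac{e^2}{4(1-\theta)\lambda}.$$

*(b) Suppose that $e^2<\theta(1-\theta)\lambda^2/12$. Then, at every second-order stationary point, at most one component has $\tilde h_k$ supported in $C$ and $\|\tilde h_k\|^2>e^2/((1-\theta)\lambda)$.*

The proof is given in Appendix C. Part (a) says that the samples of $C$ receive nearly proportional columns of $H$. Part (b) excludes the many-fit-one configuration.

For example, consider noiseless clusters of equal strength $s>\lambda$ whose centroids have pairwise cosines at most $c<1$. For $c<\theta<1$, the true partition is a strict local minimizer by (6). At the same time, no hard stationary point cuts a true cluster, by part (a) with $e=0$.

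### B. Isolated Clusters and the Sharp Threshold

Theorem 1 permits components that are shared between $C$ and other samples. When $C$ mostly uses its own features, these can be controlled too, and the Frobenius distance $e$ can be replaced by a spectral one.

Given a set $F$ of features and a set $C$ of samples, order them first and write

$$X=\begin{pmatrix}Y&L_1\\ L_2&*\end{pmatrix}.\tag{7}$$

The block $*$ is an arbitrary non-negative matrix. We describe the pair $(F,C)$ by three numbers:

- its *strength* $\sigma$, the largest singular value of $Y$, with singular vectors $u$ and $v$;
- its *spread* $\tau=\|Y-\sigma uv^\top\|_2$, the second singular value of $Y$;
- its *leakage* $\delta=(\|L_1\|^2+\|L_2\|^2)^{1/2}$.

**Theorem 2.** *Suppose that $\sigma\ge\lambda$, $\theta>0$ and $\tau^2+\delta\sigma<(1-\theta)\lambda^2$. The last two conditions are equivalent to*

$$0<\rho<\mu_h-\frac{4(\tau^2+\delta\sigma)}{\mu_w}.\tag{8}$$

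*Then, for every $K$, every second-order stationary point of $f$ has a component $k$ such that*

$$\sum_{l\ne k}\sum_{j\in C}h_{lj}^2\le\frac{8\delta\sigma}{\theta\lambda}.\tag{9}$$

*In particular, if $\delta=0$, at most one row of $H_C$ is non-zero.*

The proof is given in Appendix D. For comparison, a component fitted to $Y$ alone has $\sum_{j\in C}h_{kj}^2=\sigma-\lambda$. Section V shows that, for $\delta=0$, the conclusion can fail at every value $\tau>\lambda\sqrt{1-\theta}$. The condition on $\tau$ is therefore the best one that does not involve $\sigma$.

## IV. Recovering the Clusters and Their Number

Suppose now that the samples are partitioned into true clusters $C_1,\dots,C_r$, and the features into $F_1,\dots,F_r$. Let $\sigma_i,\tau_i,\delta_i,u_i,v_i$ belong to the pair $(F_i,C_i)$, assume that $v_i>0$, and put $\sigma_{\min}=\min_i\sigma_i$.

The *true point* is the partition point of $C_1,\dots,C_r$, and $f^\star$ is its value. Points that differ by a permutation of the components are identified.

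### A. Block Diagonal Data

**Theorem 3.** *Let $0<\theta<1$. Suppose that the $\sigma_i$ are distinct, and that*

$$\delta_i=0,\qquad \tau_i<\lambda\sqrt{1-\theta},\qquad \sigma_i>\lambda\qquad\text{for all }i.$$

*Then, for every $K\ge r$, the true point is the only local minimizer of $f$.*

The proof is given in Appendix E. The clusters may be arbitrarily unbalanced. Suitable $\lambda$ and $\theta$ exist whenever $\max_i\tau_i<\sigma_{\min}$.

If the penalty framework [1, Algorithm 1] starts with such a $\rho$ and solves its subproblem to a local minimizer, it therefore returns the true clustering from any initial point. The $K-r$ surplus components are exactly zero.

### B. Data with Leakage

With leakage, a local minimizer may merge clusters (Section V-D). We show that underfitting of this kind is the only possible failure.

For a pair $(F,C)$, let $y_j$ and $z_j$ be the columns of $Y$ and $L_2$. Put

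$$\eta=1-\theta-\tau^2/\lambda^2,\qquad \chi=\|X\|_2/\lambda .$$

**Assumption 1.** We have $\theta>0$, $\eta>0$, $\sigma\ge2\lambda$ and $v>0$. Moreover, there is $\Lambda\ge1$ such that $\|y_j\|\le\Lambda\sigma v_j$ and $\|z_j\|\le\Lambda\delta v_j$ for all $j\in C$, and

$$\delta\le\frac{\theta^2\eta}{50\Lambda\chi^3}\,\lambda.\tag{10}$$

The *fitted strength* of the pair at a point $(W,H)$ is $\kappa=u^\top WHv$, where $u$ and $v$ are padded with zeros.

**Proposition 2.** *Under Assumption 1, let $(W,H)$ be second-order stationary with $\kappa\ge\sigma/2$. Then there is a component $k$ such that $h_{kj}>0$ and $h_{lj}=0$ for all $j\in C$ and all $l\ne k$.*

**Theorem 4.** *Suppose that every pair $(F_i,C_i)$ satisfies Assumption 1, and that $\sigma_{\min}\ge10\lambda$. The following hold for every $K\ge r$.*

*(a) The true point is the unique global minimizer of $f$, and hence of the clustering model of [1].*

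*(b) Every other second-order stationary point has $\kappa_i<\sigma_i/2$ for some $i$. It also satisfies*

$$\|X-WH\|_2>\frac{\sigma_{\min}}2,\qquad f(W,H)\ge f^\star+\frac{\sigma_{\min}^2}{100}.$$

*(c) At such a point, append the component $(tu_i,tv_i)$ and increase $t$ from $0$ to $\sqrt{0.4\sigma_i}$. The objective never rises more than $2\theta^2\lambda^2$ above its initial value, and it ends at least $\sigma_i^2/100$ below it.*

**Corollary 1.** *Suppose in addition that $100\lambda\sqrt{Kr}\,\|X\|_2\le\sigma_{\min}^2$. Cut the true clusters in any way into at most $K$ cells in total. A descent method that starts at the resulting partition point and converges to a second-order stationary point converges to the true point.*

The proofs are given in Appendices F and G. If the starting partition in Corollary 1 is regular, it is a strict local minimizer for all large $\rho$. It is repaired by *lowering* the penalty.

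**Remark 1** (On the choice of parameters). In these results, knowledge of $r$ is replaced by the choice of a scale $\lambda$ between the spreads and the strengths. A natural choice of the penalty is $\rho=\mu_h/2$. The default settings in the experiments of [1] are $\mu_w=0$ and an initial value $\rho=100\mu_h$, which lie outside this regime.

**Remark 2** (Scope). Condition (10) is restrictive, and we do not claim that its exponents are optimal. Also, Theorems 1–4 describe the landscape. The convergence theorem for the inner solver in [1] gives only first-order stationarity, so it does not by itself yield the points considered here.

## V. Examples

### A. Sharpness of the Threshold

Let $0<\theta<1$, $K\ge2$ and $\tau>\lambda\sqrt{1-\theta}$. Choose $c\in(0,\theta)$ such that $s=\tau/\sqrt{1-c}$ exceeds $\lambda$. Let $X$ consist of two non-negative samples of norm $s$ and cosine $c$.

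Taken as one cluster with all features, $X$ has leakage $0$, strength $s\sqrt{1+c}>\lambda$ and spread $\tau$. By (6), separating the two samples gives a strict local minimizer, and (9) fails there.

### B. Splitting for $\rho>\mu_h$

Let $X$ consist of $N=mn$ copies of one vector $x$, with $\sqrt n\,\|x\|>\lambda$ and $2\le m\le K$. For a partition into $m$ cells of size $n$, condition (6) reads $1<\theta$. Thus, for every $\rho>\mu_h$, all $N!/(m!\,(n!)^m)$ such partitions are strict local minimizers. Since (5) is strict, they persist under small perturbations of $X$.

### C. Duplication for $\rho=0$

The following is the construction of [7, Theorem 4] with ridge terms added. Let $\theta=0$, $K\ge2$ and $X=\operatorname{diag}(\sigma_1,\sigma_2)$, where $\sigma_1-\lambda>K(\sigma_2-\lambda)>0$. Give every component the value

$$w_k=\tilde h_k=\Big(\sqrt{(\sigma_1-\lambda)/K},\ 0\Big)^\top.$$

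This point minimizes the terms of $f$ that involve only the first row of $W$ and the first column of $H$. Near it, the entries of that row and column exceed $\sqrt{\sigma_2-\lambda}$. Let $y$ be the second row of $W$ and $z$ the second column of $H$. The remaining terms of $f$ are then at least

$$\tfrac12\sigma_2^2-\sigma_2\langle y,z\rangle+\tfrac{\sigma_2}{2}(\|y\|^2+\|z\|^2)\ge\tfrac12\sigma_2^2 ,$$

which is their value at the point. So this is a local minimizer that spends all $K$ components on one cluster. By Theorem 3, no spurious local minimizer remains for any $\theta\in(0,1)$.

### D. Merging for Every $\rho>0$

Let $X^\top X$ be irreducible and $\|X\|_2>\lambda$. The partition with a single cell is regular, and (5) reads $0<\theta\lambda h_{1j}$. It is therefore a strict local minimizer for every $\rho>0$. Hence the points in Theorem 4(b) can occur for arbitrarily small positive leakage.

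## VI. Conclusion

We have studied the SNCP problem when the number of clusters is over-specified. Its behavior is governed by the ratio $\rho/\mu_h$. Above one, even identical samples can be cut into stable fragments. Between zero and one, tight clusters are not split, and the threshold for an isolated cluster is $\rho=\mu_h-4\tau^2/\mu_w$. In this range, the penalized problem identifies the clusters and their number for block diagonal and nearly block diagonal data.

Several questions remain open. Firstly, a recovery theorem for strongly correlated clusters would have to control shared components, which Theorem 1 permits. Secondly, we have not treated the non-smooth penalty of [1]. Lastly, it would be useful to know when a random initial point avoids the merged minimizers of Section V-D.

## Appendix A: Two Lemmas

Given $(F,C)$ as in (7), write

$$W=\begin{pmatrix}A\\ \bar A\end{pmatrix},\qquad H^\top=\begin{pmatrix}B\\ \bar B\end{pmatrix},$$

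where $A$ has rows $F$ and $B$ has rows $C$. The columns of these four matrices are $a_k,\bar a_k,b_k,\bar b_k$. For non-negative unit vectors $u$ and $v$, put

$$p=A^\top u,\qquad q=B^\top v,\qquad A_\perp=A-up^\top,\qquad B_\perp=B-vq^\top .$$

The columns of $A_\perp$ and $B_\perp$ are $a_k^\perp$ and $b_k^\perp$. Let $R=X-WH$.

**Lemma 1.** *At a stationary point, the following hold for every $k$.*

*(a) $\lambda w_k=[R\tilde h_k]^+$.*

*(b) $(\lambda+\|\tilde h_k\|^2)w_k\le X\tilde h_k$ and $(\lambda+\|w_k\|^2)\tilde h_k\le X^\top w_k$. In particular, $\|w_k\|\le\|X\|_2/(2\sqrt\lambda)$.*

*(c) $\|w_k\|^2=\|\tilde h_k\|^2+\theta\sum_{l\ne k}\langle\tilde h_k,\tilde h_l\rangle$.*

*(d) $\langle\nabla_Af,A_\perp\rangle\le0$ and $\langle\nabla_Bf,B_\perp\rangle\le0$.*

**Proof:** Part (a) restates stationarity, since $\nabla_{w_k}f=\lambda w_k-R\tilde h_k$.

The inequalities in (b) are trivial at zero entries. At positive entries, they follow by setting (3) to zero and dropping non-negative terms. The norm bound uses $\lambda+t^2\ge2t\sqrt\lambda$.

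Part (c) is the difference of the equations $\langle\nabla_{w_k}f,w_k\rangle=0$ and $\langle\nabla_{\tilde h_k}f,\tilde h_k\rangle=0$.

For (d), note that $\langle\nabla_Af,A\rangle=0$ and $\langle\nabla_Af,up^\top\rangle\ge0$, because $up^\top\ge0$. The same argument applies to $B$. ∎

**Lemma 2.** *At a second-order stationary point, every $\alpha\in\mathbb R^K$ satisfies*

$$\theta\lambda\sum_{k<l}(\alpha_k-\alpha_l)^2\langle b_k,b_l\rangle\le4\Big\|\sum_k\alpha_ka_kb_k^\top\Big\|^2+\sum_k\alpha_k^2c_k,\tag{11}$$

*where $c_k=a_k^\top L_1\bar b_k+\bar a_k^\top L_2b_k\ge0$.*

**Proof:** Multiply $a_k$ and $b_k$ by $\sqrt{\gamma_k}$, where $\gamma_k=1+t\alpha_k$. Up to terms affine in $t$, the objective becomes

$$\frac12\Big\|Y-\sum_k\gamma_ka_kb_k^\top\Big\|^2-\sum_k\sqrt{\gamma_k}\,c_k+\sum_{k<l}\sqrt{\gamma_k\gamma_l}\,\pi_{kl},$$

where

$$\pi_{kl}=\langle a_k,a_l\rangle\langle\bar b_k,\bar b_l\rangle+\big(\langle\bar a_k,\bar a_l\rangle+\theta\lambda\big)\langle b_k,b_l\rangle\ge\theta\lambda\langle b_k,b_l\rangle.$$

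Its second derivative at $t=0$ is

$$\Big\|\sum_k\alpha_ka_kb_k^\top\Big\|^2+\frac14\sum_k\alpha_k^2c_k-\frac14\sum_{k<l}(\alpha_k-\alpha_l)^2\pi_{kl}.$$

The curve moves only positive entries, where the gradient vanishes. This derivative therefore equals the Hessian form at the tangent vector, and it is non-negative. ∎

## Appendix B: Proof of Proposition 1

(a) The rows of a hard $H$ are orthogonal, so $\nabla_{w_k}f=(\lambda+\|\tilde h_k\|^2)w_k-X\tilde h_k\ge0$. By Lemma 1(b), equality holds:

$$X\tilde h_k=(\lambda+\|\tilde h_k\|^2)w_k,\qquad R\tilde h_k=\lambda w_k.\tag{12}$$

For $l\ne k$, it follows that

$$0\le\langle\nabla_{\tilde h_l}f,\tilde h_k\rangle=\theta\lambda\|\tilde h_k\|^2-\lambda\langle w_l,w_k\rangle.$$

By Lemma 1(c), $\|\tilde h_k\|=\|w_k\|$. Exchanging $k$ and $l$ gives the claim.

(b) Condition (5) says that $\partial f/\partial h_{lj}>0$ at every zero entry of $H$. By continuity, these derivatives remain positive in a small box around the point. Within the box, setting those entries to zero lowers $f$ strictly, unless they are already zero. Among the points where they are zero, the partition point is the unique minimizer. ∎

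## Appendix C: Proof of Theorem 1

(a) Let $E=X_C(I-vv^\top)$, so that $\|E\|=e$. Put $Z=WB_\perp^\top$ and $\omega=\|B_\perp\|$. Since $\Gamma\succeq(1-\theta)\lambda I$ and $v^\top B_\perp=0$, Lemma 1(d) gives

$$(1-\theta)\lambda\omega^2+\|Z\|^2\le\langle E,Z\rangle .$$

We have $\langle E,Z\rangle-\|Z\|^2\le e^2/4$, which proves (a). The same inequality gives $\|Z\|^2\le\langle E,Z\rangle$, and hence $\|E-Z\|\le e$.

(b) The residual on $C$ is $R_C=\xi v^\top+(E-Z)$, where $\xi=R_Cv$ and $(E-Z)v=0$. Choose a non-negative unit vector $u'$ of which $[\xi]^+$ is a multiple.

Let $k$ be a non-zero component with $\tilde h_k$ supported in $C$. By Lemma 1(a),

$$\lambda w_k=\big[q_k\xi+(E-Z)b_k^\perp\big]^+.$$

The map $[\,\cdot\,]^+$ is non-expansive and $e\le\lambda$. Therefore $w_k$ is within distance $\|b_k^\perp\|$ of the line through $u'$.

Put $\beta_k=\|b_k^\perp\|/\|b_k\|$. By Lemma 1(c), $\|w_k\|\ge\|b_k\|$. Thus the cosine between $w_k$ and $u'$, and that between $b_k$ and $v$, are both at least $\sqrt{1-\beta_k^2}$. The unit matrix $T_k=w_kb_k^\top/(\|w_k\|\|b_k\|)$ consequently satisfies

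$$\|T_k-u'v^\top\|^2\le2\beta_k^2.$$

Suppose that two components $k$ and $l$ have the stated properties, with $\|b_l\|\le\|b_k\|$. By (a), $\|b_l\|^2>4\omega^2$, and so

$$\|T_k-T_l\|^2\le4(\beta_k^2+\beta_l^2)\le\frac{4\omega^2}{\|b_l\|^2}<1.\tag{13}$$

The cosine between $b_k$ and $b_l$ is at least $\langle T_k,T_l\rangle\ge1/2$. Lemma 1(c) then gives

$$\|w_l\|^2\ge(1+\theta/2)\|b_l\|^2.\tag{14}$$

Apply Lemma 2 with the sets of all features and all samples, so that the last sum in (11) vanishes. Take

$$\alpha_k=\frac1{\|w_k\|\|b_k\|},\qquad \alpha_l=-\frac1{\|w_l\|\|b_l\|},$$

and set the other entries of $\alpha$ to zero. Then $(\alpha_n-\alpha_l)^2\ge\alpha_l^2$ for every $n\ne l$. By Lemma 1(c), (11) and (13),

$$\lambda\,\frac{\|w_l\|^2-\|b_l\|^2}{\|w_l\|^2\|b_l\|^2}=\theta\lambda\alpha_l^2\sum_{n\ne l}\langle\tilde h_n,\tilde h_l\rangle\le4\|T_k-T_l\|^2\le\frac{16\omega^2}{\|b_l\|^2}.$$

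Combining this with (14) and (a), we obtain

$$\frac{\theta\lambda}3\le\frac{\theta\lambda}{2+\theta}\le16\omega^2\le\frac{4e^2}{(1-\theta)\lambda}.$$

This contradicts the assumption on $e$. ∎

## Appendix D: Proof of Theorem 2

Let $\eta=1-\theta-\tau^2/\lambda^2$. The assumptions give $\delta\sigma<\eta\lambda^2$, $\tau<\lambda\le\sigma$ and $\delta\le\sigma$. Put

$$\omega^2=\|A_\perp\|^2+\|B_\perp\|^2,\qquad \Omega=\sum_{k<l}\langle b_k,b_l\rangle,\qquad \zeta=\frac{8\delta\sigma}{\theta\lambda}.$$

The matrix $E=Y-\sigma uv^\top$ satisfies $Ev=0$ and $E^\top u=0$. Hence

$$\langle Y,A_\perp B^\top\rangle=\langle Y,AB_\perp^\top\rangle=\langle E,A_\perp B_\perp^\top\rangle\le\tau\|A_\perp\|\|B_\perp\|.\tag{15}$$

*Step 1: the factors align with $u$ and $v$.* Lemma 1(d) for $A$ reads

$$\lambda\|A_\perp\|^2+\|A_\perp B^\top\|^2+\|A_\perp\bar B^\top\|^2\le\langle Y,A_\perp B^\top\rangle+\langle L_1,A_\perp\bar B^\top\rangle .$$

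Use (15) and the inequality $\langle L_1,Z\rangle-\|Z\|^2\le\|L_1\|^2/4$, which holds for every $Z$. Argue in the same way for $B$, using $\Gamma\succeq(1-\theta)\lambda I$. This gives

$$\lambda\|A_\perp\|^2\le\tau\|A_\perp\|\|B_\perp\|+\tfrac14\|L_1\|^2,$$

$$(1-\theta)\lambda\|B_\perp\|^2\le\tau\|A_\perp\|\|B_\perp\|+\tfrac14\|L_2\|^2 .$$

The matrix $\begin{pmatrix}\lambda&-\tau\\-\tau&(1-\theta)\lambda\end{pmatrix}$ has determinant $\eta\lambda^2>0$ and trace in $(0,2\lambda]$. Its least eigenvalue is thus at least $\eta\lambda/2$. Adding the two inequalities yields

$$\omega^2\le\frac{\delta^2}{2\eta\lambda}\le\frac{\delta\lambda}{2\sigma}\le\frac\lambda2.\tag{16}$$

*Step 2: size bounds.* Let $\kappa=\langle p,q\rangle$ and $\ell=(\|A\bar B^\top\|^2+\|\bar AB^\top\|^2)^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_kc_k\le\delta\ell$. The identity $\langle\nabla_Af,A\rangle+\langle\nabla_Bf,B\rangle=0$ reads

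$$\lambda(\|A\|^2+\|B\|^2)+2\theta\lambda\Omega+2\|AB^\top\|^2+\ell^2=2\langle Y,AB^\top\rangle+\sum_kc_k .$$

Here $\|A\|^2+\|B\|^2=\|p\|^2+\|q\|^2+\omega^2$ and $\|AB^\top\|\ge\kappa$. By (15), $2\langle Y,AB^\top\rangle\le2\sigma\kappa+\lambda\omega^2$. Therefore

$$\lambda(\|p\|^2+\|q\|^2)+\ell^2-\delta\ell\le2\kappa(\sigma-\kappa)\le\sigma^2/2.$$

Since $\delta\le\sigma$, it follows that

$$\|p\|^2+\|q\|^2\le\frac{3\sigma^2}{4\lambda},\qquad \ell\le\frac32\sigma.\tag{17}$$

*Step 3: the overlap is small.* Fix a set $J$ of components. Since all $p_kq_k\ge0$, there is $t\in[0,1]$ such that the vector $\alpha$ with entries $t$ on $J$ and $t-1$ off $J$ satisfies $\sum_k\alpha_kp_kq_k=0$. With $D=\operatorname{diag}(\alpha)$, we have the orthogonal decomposition

$$ADB^\top=A_\perp Dq\,v^\top+u\,(B_\perp Dp)^\top+A_\perp DB_\perp^\top .$$

Since $\|D\|_2\le1$, (16) and (17) give

$$\|ADB^\top\|^2\le\omega^2\Big(\frac{3\sigma^2}{4\lambda}+\frac{\omega^2}4\Big)\le\frac{\omega^2\sigma^2}{\lambda}\le\frac{\delta\sigma}2.$$

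Lemma 2 now yields

$$\theta\lambda\sum_{k\in J,\ l\notin J}\langle b_k,b_l\rangle\le2\delta\sigma+\delta\ell\le\tfrac72\delta\sigma .$$

A uniformly random $J$ separates each pair with probability $1/2$. Averaging gives $\Omega\le7\delta\sigma/(\theta\lambda)$. By (16) and $\lambda\le\sigma$, we conclude that

$$\Omega+\omega^2\le\zeta.\tag{18}$$

*Step 4: conclusion.* Let $k$ maximize $\|b_k\|$. Every unit vector $x$ satisfies $2|x_lx_n|\le1$ for $l\ne n$, and so $\|Bx\|^2\le\|b_k\|^2+\Omega$. Thus $\|q\|^2\le\|B\|_2^2\le\|b_k\|^2+\Omega$, and

$$\sum_{l\ne k}\|b_l\|^2=\|q\|^2+\|B_\perp\|^2-\|b_k\|^2\le\Omega+\omega^2\le\zeta .$$

This is (9). ∎

## Appendix E: Proof of Theorem 3

Consider a local minimizer and a block $(F_i,C_i)$. By Theorem 2, at most one $b_k$ is non-zero. By Lemma 1(b), $a_l=0$ if and only if $b_l=0$. So each block is used by at most one component.

Suppose that component $k$ uses block $i$. By (16), $a_k=p_ku_i$ and $b_k=q_kv_i$ with $p_k,q_k>0$. Stationarity gives

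$$(\lambda+\|\tilde h_k\|^2)p_k=\sigma_iq_k,\qquad(\lambda+\|w_k\|^2)q_k=\sigma_ip_k .$$

The rows of $H$ are orthogonal, so $\|w_k\|=\|\tilde h_k\|$ by Lemma 1(c). Hence $\sigma_i=\lambda+\|w_k\|^2$ and $p_k=q_k$. Since the strengths are distinct, component $k$ uses no other block, and $p_k^2=q_k^2=\sigma_i-\lambda$.

Suppose that some block $i$ is unused. Then at most $r-1<K$ components are non-zero. Replacing a zero component by $(tu_i,tv_i)$ changes $f$ by $-(\sigma_i-\lambda)t^2+t^4/2$. This is negative for small $t>0$, a contradiction.

Every local minimizer is thus the true point. One exists because $f$ is coercive on the non-negative orthant. ∎

## Appendix F: Proof of Proposition 2

We use the notation of Appendix D. Note that $\chi\ge\sigma/\lambda\ge2$, and put $\epsilon=\theta/(50\chi^2)\le1/200$. Condition (10) reads $\Lambda\delta\chi\le\epsilon\theta\eta\lambda$. Hence $\delta\sigma\le\epsilon\theta\eta\lambda^2$, so Theorem 2 applies and $\zeta\le8\epsilon\lambda\le\lambda/25$.

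By Lemma 1(b), $\|w_l\|\le\chi\sqrt\lambda/2$ for all $l$. Together with (16), this gives

$$\Lambda\omega\le\frac{\epsilon\sqrt\lambda}2,\qquad\frac{\delta}{2\sqrt\lambda}\le\frac{\epsilon\sqrt\lambda}4,\qquad\frac{\Lambda\delta\|w_l\|}{\sigma}\le\frac{\epsilon\sqrt\lambda}4.\tag{19}$$

Let $k$ be the component in Theorem 2. By (9) and (17),

$$\sum_{l\ne k}p_lq_l\le\|p\|\sqrt\zeta\le\sigma/5.$$

Since $\kappa\ge\sigma/2$, we get $p_kq_k\ge\sigma/4$. Since $q_k\le\sigma/\sqrt\lambda$, we also get $p_k\ge\sqrt\lambda/4$.

Let $l\ne k$. By (18), $q_kq_l\le\langle b_k,b_l\rangle+\omega^2\le\zeta$, and so $q_l\le4\zeta p_k/\sigma$. Taking the inner product of Lemma 1(b) with $u$ gives

$$(\lambda+\|\tilde h_l\|^2)p_l\le\sigma q_l+\delta\|\tilde h_l\|.$$

Therefore

$$p_l\le\frac{\sigma q_l}{\lambda}+\frac{\delta}{2\sqrt\lambda}\le32\epsilon p_k+\frac{\epsilon\sqrt\lambda}4 .$$

Fix $j\in C$, and recall that $\langle u,y_j\rangle=\sigma v_j$. Using Assumption 1, (19) and $\sqrt\lambda\le4p_k$, we obtain

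$$\langle w_l,x_j\rangle\le\sigma v_j\Big(p_l+\Lambda\omega+\frac{\Lambda\delta\|w_l\|}{\sigma}\Big)\le36\epsilon\,\sigma v_jp_k,\tag{20}$$

$$\langle w_k,x_j\rangle\ge\sigma v_j(p_k-\Lambda\omega)\ge\tfrac12\sigma v_jp_k.\tag{21}$$

Every entry of $\Gamma+W^\top W$ lies between $\theta\lambda$ and $\lambda+\chi^2\lambda/4\le\chi^2\lambda/2$. The condition $\partial f/\partial h_{kj}\ge0$ and (21) thus give

$$\mathbf 1^\top h_j\ge\frac{\sigma v_jp_k}{\chi^2\lambda}>0.$$

If $h_{lj}>0$ for some $l\ne k$, then $\partial f/\partial h_{lj}=0$, and hence

$$\langle w_l,x_j\rangle\ge\theta\lambda\,\mathbf 1^\top h_j\ge50\epsilon\,\sigma v_jp_k .$$

This contradicts (20). So $h_{kj}$ is the only non-zero entry of $h_j$. ∎

## Appendix G: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4:** Consider a second-order stationary point with any number of components.

*Case 1: $\kappa_i\ge\sigma_i/2$ for all $i$.* By Proposition 2, the point is hard, and each $C_i$ is assigned entirely to one component.

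Suppose that one component $k$ receives two clusters $i$ and $i'$, with $\sigma_i\le\sigma_{i'}$. Let $s=\|w_k\|^2=\|\tilde h_k\|^2$. The pairs $u_i,u_{i'}$ and $v_i,v_{i'}$ are orthonormal, so $s\ge\kappa_i+\kappa_{i'}\ge\sigma_i$. On block $i$, Lemma 1(b) gives

$$(\lambda+s)p_k\le\sigma_iq_k+\delta_i\sqrt s,\qquad(\lambda+s)q_k\le\sigma_ip_k+\delta_i\sqrt s .$$

Adding these yields $(\lambda+s-\sigma_i)(p_k+q_k)\le2\delta_i\sqrt s$. On the other hand, since $s\ge\sigma_i\ge\lambda$ and $p_kq_k=\kappa_i$,

$$\lambda+s-\sigma_i\ge\frac{\lambda s}{\sigma_i}\ge\lambda\sqrt{\frac s{\sigma_i}},\qquad p_k+q_k\ge2\sqrt{\kappa_i}\ge\sqrt{2\sigma_i}.$$

It follows that $\lambda\le\sqrt2\,\delta_i$, which contradicts (10).

Thus $r$ rows of $H$ have supports $C_1,\dots,C_r$, and the other components vanish by Lemma 1(c). Let $k$ be the component of $C_i$. By (12) and stationarity in $H$, the restriction of $\tilde h_k$ to $C_i$ is a positive eigenvector of $X_{C_i}^\top X_{C_i}$, with eigenvalue $(\lambda+\|w_k\|^2)^2$.

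A positive eigenvector of a symmetric non-negative matrix belongs to its largest eigenvalue. This eigenvalue is simple here, because the second singular value of $X_{C_i}$ is at most $\tau_i+\delta_i<\sigma_i$. Together with (12), this identifies the point as the true point.

*Case 2: $\kappa_i<\sigma_i/2$ for some $i$.* Drop the index $i$. We have $\|R\|_2\ge u^\top Rv=\sigma-\kappa>\sigma/2$.

Let $k$ be the component in Theorem 2. By Lemma 1(b) and (c),

$$\|b_k\|^2\le\|b_k\|\|w_k\|\le\|X_C\|_2\le\sigma+\delta.$$

By (9), (18) and the bounds in Appendix F,

$$\Big\|\sum_lb_l\Big\|^2=\sum_l\|b_l\|^2+2\Omega\le\sigma+\delta+3\zeta\le\sigma+\lambda\le1.1\sigma .$$

Appending the component $(tu,tv)$ changes $f$ by

$$\psi(t)=-(u^\top Rv-\lambda)t^2+\frac{t^4}2+\theta\lambda t\Big\langle v,\sum_lb_l\Big\rangle\le-0.4\sigma t^2+\frac{t^4}2+\theta\lambda t\sqrt{1.1\sigma}.$$

For $t^2\le0.4\sigma$, this is at most $-0.2\sigma t^2+\theta\lambda t\sqrt{1.1\sigma}\le1.375\,\theta^2\lambda^2$. For $t^2=0.4\sigma$, it is at most

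$$\big(-0.08+0.1\sqrt{0.44}\big)\sigma^2<-\sigma^2/100.$$

This proves (c), and all of (b) except the bound on $f$.

*Global optimality.* Let $V_K$ be the minimum of $f$ with $K\ge r$ components. It is attained, and $0\le V_K\le f^\star$. Suppose that $V_K<f^\star$. Then a minimizer falls under Case 2, so

$$V_{K+1}\le V_K-\sigma_{\min}^2/100<f^\star.$$

Repeating this argument produces a negative value of $f$, which is impossible. Hence $V_K=f^\star$ for all $K\ge r$.

Every point in Case 2 therefore has value at least $V_{K+1}+\sigma_{\min}^2/100=f^\star+\sigma_{\min}^2/100$. This completes (b), and (a) follows. ∎

**Proof of Corollary 1:** Let $s_i=\|X_{C_i}\|_2$, with leading left singular vector $\hat u_i$, and suppose that $C_i$ is cut into $n_i$ cells. For each such cell $P$, put $t_P=\|X_P^\top\hat u_i\|\le\|X_P\|_2$. Then $\sum_Pt_P^2=s_i^2$ and $\sum_Pt_P\le\sqrt{n_i}\,s_i$.

For $t\ge0$, we have $([t-\lambda]^+)^2\ge t^2-2\lambda t$. By (4), the initial value exceeds $f^\star$ by at most

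$$\frac12\sum_i\Big((s_i-\lambda)^2-s_i^2+2\lambda\sqrt{n_i}\,s_i\Big)<\lambda\|X\|_2\sqrt{Kr}\le\frac{\sigma_{\min}^2}{100}.$$

The limit point has no larger value. By Theorem 4(b), it is the true point. ∎
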